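\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf e}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Perron--Frobenius theorem and the power-like method for symmetric tensors with negative entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The power-like method of Bai, Li, Wu and Xu computes the spectral radius of a nonnegative symmetric tensor from the logarithm of its form $\phi(x)=\A x^m$. Its iterates do not distinguish $\phi$ from a power $\phi^N$. We therefore ask whether the method still works if only some power of $\phi$ has nonnegative coefficients, and we show that it does. More generally, we prove a Perron--Frobenius theorem for all real symmetric tensors with $|\phi(x)|\le\phi(|x|)$ on $\C^n$. Under weak irreducibility, the method converges globally and $Q$-linearly to the spectral radius and its positive eigenvector. Almost all entries of such a tensor can be negative, and the associated map need not preserve order. The main tool is an integral formula which shows that $\phi$ is concave in the variables $x_i^m$. We also prove a converse, and we show that the DC (difference of convex functions) structure alone guarantees a global solution for $m=3$ but leaves an NP-hard problem for each $m\ge4$.
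\end{abstract}

{\bf Keywords.} Symmetric tensor, Spectral radius, Perron--Frobenius theorem, DC programming, $Q$-linear convergence.

{\bf Mathematics Subject Classification (2020).} 15A18, 15A69, 90C26

\section{Introduction}

Let $m,n\ge2$ and $[n]=\{1,\dots,n\}$. We write $\mathbb S^{[m,n]}$ for the real symmetric tensors $\A=(a_{i_1\dots i_m})$ of order $m$ and dimension $n$. For $x\in\C^n$, put
\[
\phi(x)=\A x^m=\sum_{i_1,\dots,i_m=1}^n a_{i_1\dots i_m}x_{i_1}\cdots x_{i_m},
\qquad \A x^{m-1}=\frac1m\nabla\phi(x).
\]
The operations $|x|$, $x^{[s]}$, $e^{[y]}$ and $x\circ y$ are the entrywise modulus, power, exponential and product. Inequalities between vectors are entrywise too. The all-ones vector is $\one$, the coordinate vectors are $e_i$, and
\[
\|x\|_m^m=\sum_{i=1}^n|x_i|^m,\qquad \mathbb B_+=\{x\in\R^n\mid x>0,\ \|x\|_m=1\}.
\]

\begin{definition}{\rm(\cite{Lim,Qi})}
A number $\lambda\in\C$ is an eigenvalue of a real or complex tensor $\A$, with eigenvector $x\in\C^n\setminus\{0\}$, if $\A x^{m-1}=\lambda x^{[m-1]}$. The spectral radius $\rho(\A)$ is the largest modulus of an eigenvalue.
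\end{definition}

A tensor in $\mathbb S^{[m,n]}$ is \emph{weakly irreducible} if there is no partition of the variables into two nonempty groups for which $\phi$ is a form in the first group plus a form in the second. For symmetric tensors, the Perron--Frobenius theorem reads as follows.

\begin{theorem}{\rm(\cite{CPZ,FGH,YY})}\label{th:old}
If $\A\in\mathbb S^{[m,n]}$ is nonnegative, then $\rho(\A)$ is an eigenvalue with a nonnegative eigenvector. If $\A$ is also weakly irreducible, then it has exactly one eigenvector in $\mathbb B_+$, and the eigenvalue of this vector is $\rho(\A)$.
\end{theorem}

The standard proofs rest on the fact that $x\mapsto\A x^{m-1}$ preserves the order of the nonnegative orthant. So do the extension to negative diagonal entries \cite{ZQLX} and the theory of multi-homogeneous maps \cite{GTH}. For computing the positive eigenvector, Bai, Li, Wu and Xu \cite{BLWX} took another route. They observed that
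\[
f(y)=-\log\phi(e^{[y]})
\]
is concave, so that maximizing $\phi$ on $\mathbb B_+$ is a DC program. Linearizing $f$ led them to the \emph{power-like method}
\begin{equation}\label{iter}
x_{k+1}=\left(\frac{\A x_k^{m-1}\circ x_k}{\A x_k^m}\right)^{[1/m]},\qquad \lambda_k=\A x_k^m,\qquad x_0\in\mathbb B_+ .
\end{equation}
For irreducible nonnegative symmetric tensors, they proved that $\{\lambda_k\}$ increases to $\rho(\A)$ and that both sequences converge $Q$-linearly.

Replacing $\phi$ by $\phi^N$, with the constraint unchanged, only multiplies $f$ by $N$. It changes neither the DC program nor its iterates. This suggests a question: \emph{does the method find the spectral radius if we only know that some power of $\phi$ has nonnegative coefficients?} We study it for the following two classes.

\begin{definition}
A tensor $\A\in\mathbb S^{[m,n]}$ is called
\begin{description}
\item[(i)] a root tensor, if $\phi(\one)>0$ and the polynomial $\phi^N$ has nonnegative coefficients for some integer $N\ge1$;
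\item[(ii)] dominated, if its form satisfies
\begin{equation}\label{dom}
|\phi(x)|\le\phi(|x|),\qquad\forall x\in\C^n .
\end{equation}
\end{description}
\end{definition}

Root tensors are dominated. A dominated matrix is nonnegative, so these classes are new only for $m\ge3$, and they differ from the eventually nonnegative matrices \cite{Nou}, which are defined through matrix powers.

The existing theory does not answer the question. It does not apply to $\A$, whose map need not preserve order. Applied to $\phi^N$, the general theorems of \cite{FGH,GTH} cover maximization on the $\ell_p$ sphere only when $p$ is at least the degree $mN$, whereas we need $p=m$.

In this paper, we answer the question affirmatively for all dominated tensors.
\begin{itemize}
\item Theorem \ref{th:old} and the Collatz--Wielandt bounds remain true when ``nonnegative'' is replaced by ``dominated'' (Theorem \ref{th:PF}).
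\item If $\A$ is also weakly irreducible, then \eqref{iter} converges globally and $Q$-linearly. From the uniform initial point, $\lambda_k\le\rho(\A)\le n^{1/(k+1)}\lambda_k$ (Theorems \ref{th:conv} and \ref{th:Q}).
\item Condition \eqref{dom} is necessary for these conclusions to be stable under diagonal scalings, in the sense of Theorem \ref{th:char}. It cannot be replaced by the concavity of $f$ (Theorem \ref{th:hard} and Example 3).
\end{itemize}

Several ingredients have close precedents. De Angelis \cite{DA} studied condition \eqref{dom} and the resulting concavity of $f$. Tan and To \cite{TT} characterized the forms whose large powers have positive coefficients. Our central step is the concavity of $\phi(z^{[1/m]})$. The closest result we know is that of Anari \cite{An}, which sharpens \cite{AASV}: if a form $p$ with nonnegative coefficients has no zeros in a sector of aperture $\alpha\pi$, then $\log p(z^{[\alpha]})$ is concave. For root tensors, this offers another route to non-strict concavity, once a zero-free sector of aperture $\pi/m$ is established. We use instead an exact formula for the Hessian, which holds for arbitrary real coefficients and gives the strictness needed for uniqueness. Its scalar ingredient comes from the integral representation of the geometric mean \cite{QZL}. Once both concavity properties are known, the $O(\log n/k)$ rate is an instance of the theory of multiplicative gradient methods, which goes back to Cover \cite{Cov} and is treated in general by Chu and Li \cite{CL}.

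Section \ref{sec:ref} proves the concavity theorem and Section \ref{sec:PF} the Perron--Frobenius theorem. Sections \ref{sec:conv} and \ref{sec:Q} deal with global and $Q$-linear convergence. Section \ref{sec:sharp} examines the assumption \eqref{dom}, Section \ref{sec:ex} gives examples, and Section \ref{sec:conc} concludes.

\section{Reformulated problem and its concavity}\label{sec:ref}

For $\A\in\mathbb S^{[m,n]}$, put $P(z)=\phi(z^{[1/m]})$ for $z\ge0$, and let $\Delta=\{z\ge0\mid\one^Tz=1\}$. We consider the problem
\begin{equation}\label{opt}
\lambda^*=\max\{\phi(x)\mid x\ge0,\ \|x\|_m=1\}=\max_{z\in\Delta}P(z).
\end{equation}
If $\A$ is nonnegative, then $P$ is a nonnegative combination of geometric means and hence concave. The aim of this section is to prove concavity under \eqref{dom} alone. We begin with two facts which are essentially contained in \cite{DA,TT}.

\begin{proposition}\label{prop:basic}
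The following statements hold.
\begin{description}
\item[(i)] A nonzero real form satisfying \eqref{dom}, of any degree and in any number of variables, is positive at every $x>0$, and its function $f$ is concave.
\item[(ii)] The set of dominated tensors is the closure of the set of root tensors.
\end{description}
\end{proposition}

\begin{proof}
(i) If $\phi(x)=0$ at some $x>0$, then $\phi$ vanishes on the torus $\{w\mid |w|=x\}$, and all its coefficients vanish. So $\phi(x)>0$. For $y,h\in\R^n$, the function $g(t)=\log\phi(e^{[y+th]})$ is holomorphic near $0$ and real for real $t$. By \eqref{dom}, $\re g(\mathrm it)\le g(0)$ for small real $t$. Hence $g''(0)\ge0$.

(ii) For a root tensor, $\phi^N$ is positive on the open orthant. Since $\phi(\one)>0$, so is $\phi$. Taking roots in $|\phi(x)|^N\le\phi(|x|)^N$ gives \eqref{dom}, and \eqref{dom} is preserved under limits.

For the converse we use \cite[Theorem 1.1]{TT}. It shows that all coefficients of $p^N$ are positive for large $N$ if the nonconstant real form $p$ has three properties: $p(e_i)>0$ for all $i$; $\partial_ip(x)>0$ for every nonzero $x\ge0$ with $x_i=0$; and $|p(x)|<p(|x|)$ unless $x$ is a complex multiple of a nonnegative vector. Let $\A$ be dominated. If $x\ge0$ and $x_i=0$, then $\phi(x-te_i)\le\phi(x+te_i)$ for $t>0$, so $\partial_i\phi(x)\ge0$. It follows that $p=\phi+\varepsilon(x_1+\dots+x_n)^m$ has all three properties for every $\varepsilon>0$.
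\end{proof}

For $S\subset[n]$, write $\phi=\sum_{l=0}^m\phi_{S,l}$, where $\phi_{S,l}$ collects the monomials of total degree $l$ in the variables indexed by $S$. Define
\begin{equation}\label{cut}
C_S(x)=\sum_{l=1}^{m-1}\sin\frac{\pi l}{m}\;\phi_{S,l}(x).
\end{equation}
Note that $C_S=0$ if $S$ is empty or equal to $[n]$. The individual terms of \eqref{cut} may be negative, but the next lemma shows that their sum is not.

\begin{lemma}\label{lem:cut}
Let $\A$ be dominated and let $S$ be a nonempty proper subset of $[n]$. Write $x=(\alpha,\beta)$, where $\alpha$ holds the entries indexed by $S$.
\begin{description}
\item[(i)] If $\A$ is weakly irreducible, then for each $\beta>0$ there is an $l\in[m-1]$ such that $\phi_{S,j}(\cdot,\beta)\equiv0$ for $0<j<l$, and $\phi_{S,l}(\alpha,\beta)>0$ for all $\alpha>0$.
\item[(ii)] $C_S(x)\ge0$ for all $x\ge0$. If $\A$ is weakly irreducible, then $C_S(x)>0$ for all $x>0$.
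\end{description}
\end{lemma}

\begin{proof}
(i) Call $\beta>0$ degenerate if $\phi_{S,j}(\cdot,\beta)\equiv0$ for all $j\in[m-1]$. Suppose that $\beta$ is not degenerate, and let $l\in[m-1]$ be the least index with $\phi_{S,l}(\cdot,\beta)\not\equiv0$. For complex $\alpha$ and $t>0$, we have $\re\phi(t\alpha,\beta)\le\phi(t|\alpha|,\beta)$. Subtract $\phi(0,\beta)$, divide by $t^l$ and let $t\to0$. This gives
\[
\re\phi_{S,l}(\alpha,\beta)\le\phi_{S,l}(|\alpha|,\beta).
\]
Multiplying $\alpha$ by a scalar of modulus one, we may replace the real part by the modulus. By Proposition \ref{prop:basic}(i), $\phi_{S,l}(\alpha,\beta)>0$ for all $\alpha>0$.

It remains to exclude degenerate vectors. Let $Z$ be the set of positive vectors at which $\phi_{S,1},\dots,\phi_{S,m-1}$ all vanish. If $(\alpha,\beta)\in Z$, then $\beta$ is degenerate by what we have just proved. So $(\alpha',\beta)\in Z$ for every $\alpha'>0$. The complement of $S$ defines the same set $Z$, and the same argument for it gives $(\alpha',\beta')\in Z$ for every $\beta'>0$. Then $\phi=\phi_{S,0}+\phi_{S,m}$, contrary to weak irreducibility. Thus $Z$ is empty, and no $\beta$ is degenerate.

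(ii) Regard $s_l=\sin(\pi l/m)$, $0\le l<m$, as a sequence of period $m$. The expression $s_{l+1}+s_{l-1}-2\cos(\pi/m)s_l$ equals $2\sin(\pi/m)$ at $l=0$ and vanishes for $0<l<m$. Taking discrete Fourier transforms and using $s_0=0$, we obtain
\[
\sin\frac{\pi l}{m}=\sum_{j=1}^{m-1}c_j\Big(1-\cos\frac{2\pi jl}{m}\Big),\qquad
c_j=\frac{\sin(\pi/m)}{m\,[\cos(\pi/m)-\cos(2\pi j/m)]}>0,
\]
for $0\le l\le m$. With $\omega=e^{2\pi\mathrm i/m}$, it follows that for $x\ge0$,
\[
C_S(x)=\sum_{j=1}^{m-1}c_j\big[\phi(\alpha,\beta)-\re\phi(\omega^j\alpha,\beta)\big].
\]
Every bracket is nonnegative by \eqref{dom}. If all of them vanish, then \eqref{dom} forces $\phi(\omega^j\alpha,\beta)=\phi(x)$ for all $j$. Fourier inversion then gives $\phi_{S,l}(x)=0$ for all $l\in[m-1]$. If $x>0$ and $\A$ is weakly irreducible, this contradicts (i).
\end{proof}

The sine weights in \eqref{cut} are chosen to match the following representation of the variance; compare \cite{QZL}.

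\begin{lemma}\label{lem:var}
For real numbers $u_1,\dots,u_m$ with mean $\bar u$, let $V(u_1,\dots,u_m)=\frac1m\sum_ju_j^2-\bar u^2$ and $l(t)=\#\{j\mid u_j>t\}$. Then
\[
V(u_1,\dots,u_m)=\frac2\pi\int_{-\infty}^{\infty}\sin\frac{\pi l(t)}{m}\prod_{j=1}^m|u_j-t|^{1/m}\,dt .
\]
\end{lemma}

\begin{proof}
Define $G(w)=\prod_j(w-u_j)^{1/m}$ on the closed upper half-plane, with arguments in $[0,\pi]$. This function is continuous there and holomorphic in the interior. On the real axis, its imaginary part is the integrand. At infinity,
\[
G(w)-w+\bar u=-\frac{V}{2w}+O(|w|^{-2}).
\]
Apply Cauchy's theorem to the left-hand side on a half-disc of radius $R$. The integral over the arc tends to $-\mathrm i\pi V/2$, so the integral over $[-R,R]$ tends to $\mathrm i\pi V/2$. Taking imaginary parts completes the proof.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{th:concave}
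Let $\A\in\mathbb S^{[m,n]}$, $x>0$, $z=x^{[m]}$ and $h\in\R^n$. Put $p=z\circ h$ and $S(t)=\{i\mid h_i>t\}$.
\begin{description}
\item[(i)] Without any assumption on the signs of the entries,
\begin{equation}\label{hess}
p^T\nabla^2P(z)p=-\frac2\pi\int_{-\infty}^\infty C_{S(t)}\Big(x\circ|h-t\one|^{[1/m]}\Big)\,dt .
\end{equation}
\item[(ii)] If $\A$ is dominated, then $P$ is concave on the nonnegative orthant.
\item[(iii)] If $\A$ is dominated and weakly irreducible, then $p^T\nabla^2P(z)p<0$ unless $p$ is a multiple of $z$.
\end{description}
\end{theorem}

\begin{proof}
(i) Apply the expansion $\prod_j(1+su_j)^{1/m}=1+s\bar u-\frac12s^2V+O(s^3)$ to each term of $P(z+sp)$. This yields
\[
p^T\nabla^2P(z)p=-\sum_{i_1,\dots,i_m}a_{i_1\dots i_m}x_{i_1}\cdots x_{i_m}V(h_{i_1},\dots,h_{i_m}).
\]
Insert Lemma \ref{lem:var}. For the tuple $(i_1,\dots,i_m)$, the number $l(t)$ is the degree of $x_{i_1}\cdots x_{i_m}$ in the variables indexed by $S(t)$. Summing under the integral sign therefore gives \eqref{hess}.

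(ii) The integrand is nonnegative by Lemma \ref{lem:cut}(ii). So $P$ is concave on the open orthant, and on its closure by continuity.

(iii) If $p$ is not a multiple of $z$, then $\min_ih_i<\max_ih_i$. For all but finitely many $t$ between these numbers, $S(t)$ is nonempty and proper and the argument of $C_{S(t)}$ is positive. For such $t$, the integrand is positive by Lemma \ref{lem:cut}(ii).
\end{proof}

For later use, note that if $x>0$ and $z=x^{[m]}$, then
\[
\partial_iP(z)=r_i(x):=\frac{(\A x^{m-1})_i}{x_i^{m-1}},\qquad P(z)=r(x)^Tz .
\]
Whenever $P$ is concave, the tangent inequality thus becomes
\begin{equation}\label{tangent}
P(w)\le r(x)^Tw,\qquad\forall w\ge0 .
\end{equation}

\section{A Perron--Frobenius theorem}\label{sec:PF}

To identify $\lambda^*$ with the spectral radius, we must bound all complex eigenvalues. An eigenpair satisfies $\phi(x)=\lambda\sum_ix_i^m$, but this is not enough, because the sum may vanish. We use instead the following lemma, which needs no positivity. For a complex symmetric tensor $\A$, let
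\[
\nu(\A)=\max\{|\A x^m|\mid x\in\C^n,\ \|x\|_m=1\}.
\]

\begin{lemma}\label{lem:nu}
Every complex symmetric tensor satisfies $\rho(\A)\le\nu(\A)$.
\end{lemma}

\begin{proof}
Let $(\lambda,x)$ be an eigenpair with $\|x\|_m=1$. Choose $\zeta_i$ of modulus one with $\zeta_ix_i^m=|x_i|^m$. Using the principal branch, put
\[
x_i(\tau)=x_i(1+\tau\zeta_i)^{2/m},\qquad g(\tau)=\phi(x(\tau)),\qquad|\tau|\le1 .
\]
The function $g$ is continuous on the closed disc and holomorphic inside, and
\[
g'(0)=2\sum_i\zeta_ix_i(\A x^{m-1})_i=2\lambda .
\]
By Cauchy's formula,
\begin{equation}\label{cauchy}
2|\lambda|\le\int_0^{2\pi}|g(e^{\mathrm i\theta})|\,\frac{d\theta}{2\pi}
\le\nu(\A)\int_0^{2\pi}\sum_i|x_i|^m|1+e^{\mathrm i\theta}\zeta_i|^2\,\frac{d\theta}{2\pi}=2\nu(\A).
\end{equation}
This proves the lemma.
\end{proof}

\begin{theorem}\label{th:PF}
Let $\A\in\mathbb S^{[m,n]}$ be dominated, and write $\rho=\rho(\A)$.
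\begin{description}
\item[(i)] $\rho=\lambda^*=\nu(\A)$, and $\rho$ is an eigenvalue with a nonnegative eigenvector.
\item[(ii)] For every $x>0$, we have $\min_ir_i(x)\le\rho\le\max_ir_i(x)$. In particular, no other eigenvalue has a positive eigenvector.
\item[(iii)] If $\A$ is weakly irreducible, then $\rho>0$, and $\rho$ has exactly one nonnegative eigenvector $\bar x$ with $\|\bar x\|_m=1$. This vector is positive. If $x$ is any eigenvector whose eigenvalue has modulus $\rho$, then $x^{[m]}$ is a multiple of $\bar x^{[m]}$.
\item[(iv)] If every monomial of degree $mN$ has a positive coefficient in $\phi^N$ for some $N$, then $\A$ is weakly irreducible, all other eigenvalues have modulus less than $\rho$, and every complex eigenvector for $\rho$ is a multiple of $\bar x$.
\end{description}
\end{theorem}

\begin{proof}
(i) Condition \eqref{dom} gives $\nu(\A)=\lambda^*$. Let $\bar x$ solve \eqref{opt}. The differentiable function $\lambda^*\|x\|_m^m-\phi(x)$ is nonnegative on $\R^n$ and zero at $\bar x$. Its gradient vanishes there, so $\A\bar x^{m-1}=\lambda^*\bar x^{[m-1]}$. Lemma \ref{lem:nu} now gives $\rho=\lambda^*$.

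(ii) The upper bound follows from \eqref{tangent} with $w=\bar x^{[m]}$. For the lower bound, normalize $x$ so that $z=x^{[m]}\in\Delta$. Then $\min_ir_i(x)\le r(x)^Tz=P(z)\le\rho$.

(iii) Since $\A\ne0$, Proposition \ref{prop:basic}(i) gives $\rho>0$. By the proof of (i), the nonnegative unit eigenvectors for $\rho$ are exactly the solutions of \eqref{opt}. Suppose that a solution has a nonempty zero set $S$, and write it as $(0,\beta)$ with $\beta>0$. By Lemma \ref{lem:cut}(i), there are $c>0$ and $l\in[m-1]$ such that
\[
\phi(t\one,\beta)=\rho+ct^l+O(t^{l+1}).
\]
For small $t>0$, this contradicts $\phi(t\one,\beta)\le\rho(1+|S|t^m)$. So all solutions are positive. By Theorem \ref{th:concave}(iii), $P$ is strictly concave on the relative interior of $\Delta$, and the solution $\bar x$ is unique.

Now let $(\lambda,x)$ be an eigenpair with $|\lambda|=\rho$ and $\|x\|_m=1$. Equality holds in \eqref{cauchy}. By continuity and \eqref{dom}, $\phi(|x(\tau)|)=\rho\|x(\tau)\|_m^m$ for every $|\tau|=1$. The uniqueness of $\bar x$ gives numbers $c(\tau)\ge0$ such that
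\[
|x_i|^m|1+\tau\zeta_i|^2=c(\tau)\bar x_i^m,\qquad i\in[n].
\]
Averaging over $\tau$ shows that $|x|=\bar x$. Hence $|1+\tau\zeta_i|$ does not depend on $i$, and the choice $\tau=-1/\zeta_1$ gives $\zeta_i=\zeta_1$. Thus $x^{[m]}=\zeta_1^{-1}\bar x^{[m]}$.

(iv) For $j\ne1$, the coefficient of $x_1^{mN-1}x_j$ in $\phi^N$ is $Nm\,a_{1\dots1}^{N-1}a_{1\dots1j}$. So $a_{1\dots1j}\ne0$, and $\A$ is weakly irreducible. Let $(\lambda,x)$ be an eigenpair with $|\lambda|=\rho$ and $\|x\|_m=1$. By (iii), $|x|=\bar x$ and
\[
|\phi(x)|=\rho\Big|\sum_ix_i^m\Big|=\rho=\phi(|x|).
\]
Equality therefore holds in the triangle inequality for $\phi(x)^N$. In particular, $x_1^{mN}$ and $x_1^{mN-1}x_j$ have the same argument for every $j$. So $x$ is a multiple of $\bar x$, and $\lambda=\rho$.
\end{proof}

By (i), the spectral radius of a dominated tensor is unchanged if only real eigenpairs are counted, as they are in \cite{BLWX}.

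\section{Global convergence of the power-like method}\label{sec:conv}

We call $\A$ \emph{admissible} if $\A x^{m-1}>0$ for all $x>0$. In this case $\phi$ is positive on the open orthant, and \eqref{iter} generates a sequence in $\mathbb B_+$. In the variables $z_k=x_k^{[m]}$, the iteration reads
\begin{equation}\label{iterz}
z_{k+1}=\Psi(z_k),\qquad\Psi(z)=\frac{z\circ\nabla P(z)}{P(z)}.
\end{equation}
For $w,z\in\Delta$ with $z>0$, let $D(w,z)=\sum_iw_i\log(w_i/z_i)\ge0$ be the relative entropy, with $0\log0=0$. The next proposition is essentially a case of \cite[Theorem 7]{CL}. We include a short proof.

\begin{proposition}\label{prop:rate}
Let $\A$ be admissible, and suppose that $f$ and $P$ are concave. Then $\{\lambda_k\}$ is nondecreasing, and
\begin{equation}\label{rate}
0\le\log\frac{\lambda^*}{\lambda_k}\le\frac1{k+1}\log\frac1{\min_i(x_0)_i^m},\qquad k\ge0 .
\end{equation}
\end{proposition}

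\begin{proof}
Let $y_k=\log x_k$. Since $-\nabla f(y_k)=mz_{k+1}$, the concavity of $f$ gives, as in \cite{BLWX},
\[
\log\lambda_{k+1}-\log\lambda_k\ge mz_{k+1}^T(y_{k+1}-y_k)=D(z_{k+1},z_k)\ge0 .
\]

Let $\bar z$ maximize $P$ on $\Delta$. Fix $k$, and put $r=r(x_k)$ and $w(s)=\bar z\circ r^{[-s]}$. By \eqref{tangent}, $P(w(1))\le1$. The concavity of $f$, together with continuity if $\bar z$ has zero entries, yields
\[
P(w(s))\le P(w(0))^{1-s}P(w(1))^s\le(\lambda^*)^{1-s},\qquad0<s<1 .
\]
The two outer expressions agree at $s=0$. The function $P$ is smooth in the variables indexed by the support of $\bar z$. For these indices, optimality and Euler's identity give $\partial_iP(\bar z)=\lambda^*$. Comparing derivatives at $s=0$, we obtain $\sum_i\bar z_i\log r_i\ge\log\lambda^*$. Consequently,
\[
D(\bar z,z_k)-D(\bar z,z_{k+1})=\sum_i\bar z_i\log\frac{r_i}{\lambda_k}\ge\log\frac{\lambda^*}{\lambda_k}.
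\]
Summation and monotonicity give $(k+1)\log(\lambda^*/\lambda_k)\le D(\bar z,z_0)$. This implies \eqref{rate}.
\end{proof}

\begin{theorem}\label{th:conv}
Let $\A$ be dominated and weakly irreducible. Then $\A$ is admissible. For every $x_0\in\mathbb B_+$, the sequence $\{\lambda_k\}$ increases to $\rho(\A)$, and $\{x_k\}$ converges to $\bar x$. If $x_0=n^{-1/m}\one$, then
\[
\lambda_k\le\rho(\A)\le n^{1/(k+1)}\lambda_k,\qquad k\ge0 .
\]
\end{theorem}

\begin{proof}
Let $z>0$. The function $t\mapsto P(z+te_i)$ is positive on $[0,\infty)$, and it is strictly concave by Theorem \ref{th:concave}(iii). Its derivative must be positive everywhere, since otherwise the function would tend to $-\infty$. So $\A$ is admissible.

By Proposition \ref{prop:basic}(i) and Theorem \ref{th:concave}(ii), Proposition \ref{prop:rate} applies. As $\lambda^*=\rho(\A)$, the claims about $\{\lambda_k\}$ follow. Every accumulation point of the bounded sequence $\{x_k\}$ solves \eqref{opt}, and therefore equals $\bar x$.
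\end{proof}

\section{$Q$-linear convergence}\label{sec:Q}

We measure errors in the norm $\|p\|_{\bar x}^2=\sum_i\bar x_i^{m-2}p_i^2$ of \cite{BLWX}, and we follow the linearization argument of that paper. There, the second order sufficient condition comes from the matrix Perron--Frobenius theorem, applied to a diagonal scaling of $\nabla^2\phi(\bar x)$. In our setting this matrix can have negative entries, and Theorem \ref{th:concave}(iii) supplies the condition instead.

\begin{theorem}\label{th:Q}
Let $\A$ be dominated and weakly irreducible, and write $\rho=\rho(\A)$. There is a $\sigma\in[0,1)$ such that, for every $x_0\in\mathbb B_+$ and as $k\to\infty$,
\begin{description}
\item[(i)] $\|x_{k+1}-\bar x\|_{\bar x}\le(\sigma+o(1))\|x_k-\bar x\|_{\bar x}$;
\item[(ii)] $0\le\rho-\lambda_{k+1}\le(\sigma^2+o(1))(\rho-\lambda_k)$.
\end{description}
\end{theorem}

\begin{proof}
Let $\bar z=\bar x^{[m]}$. Equip the hyperplane $\{p\mid\one^Tp=0\}$ with the inner product $\langle p,q\rangle=\sum_ip_iq_i/\bar z_i$ and its norm $\|\cdot\|$. Since $\nabla P(\bar z)=\rho\one$, the derivative of the map $\Psi$ in \eqref{iterz} at $\bar z$ acts on this hyperplane by
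\[
Tp=p+\rho^{-1}\bar z\circ\nabla^2P(\bar z)p .
\]
The operator $T$ is self-adjoint. By Theorem \ref{th:concave}(iii), $\langle p,Tp\rangle<\|p\|^2$ for $p\ne0$. Writing $p=\bar z\circ h$, we also get from the concavity of $f$ that
\[
\langle p,Tp\rangle=\frac{d^2}{ds^2}\log P(\bar z\circ e^{[sh]})\Big|_{s=0}\ge0 .
\]
Hence the eigenvalues of $T$ lie in $[0,\sigma]$ for some $\sigma<1$.

(i) The errors $p_k=z_k-\bar z$ tend to zero by Theorem \ref{th:conv}, and $p_{k+1}=Tp_k+O(\|p_k\|^2)$. Since $\|p_k\|=(m+o(1))\|x_k-\bar x\|_{\bar x}$, the claim follows.

(ii) Taylor's formula gives
\begin{align*}
\rho-\lambda_k&=\tfrac\rho2\langle p_k,(I-T)p_k\rangle+O(\|p_k\|^3),\\
\rho-\lambda_{k+1}&=\tfrac\rho2\langle Tp_k,(I-T)Tp_k\rangle+O(\|p_k\|^3).
\end{align*}
The second inner product is at most $\sigma^2$ times the first, and the first is at least $(1-\sigma)\|p_k\|^2$. This proves (ii).
\end{proof}

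\section{Sharpness of the assumption}\label{sec:sharp}

For $d\in\C^n$ without zero entries, let $\A_d$ be the symmetric tensor with form $\phi(d\circ x)$. If $d>0$, then $\A_d$ inherits admissibility and \eqref{dom} from $\A$.

For admissible $\A$, any point $v>0$ becomes an eigenvector after a positive scaling. Indeed, define $x\in\mathbb B_+$ and $d>0$ by
\begin{equation}\label{scale}
x^{[m]}=\frac{v\circ\A v^{m-1}}{\phi(v)},\qquad d\circ x=v .
\end{equation}
Then $x\circ\A_dx^{m-1}=v\circ\A v^{m-1}=\phi(v)x^{[m]}$, so $x$ is an eigenvector of $\A_d$ with eigenvalue $\phi(v)$. This observation leads to a converse of our results. Item (iii) below is the analogue of Wielandt's comparison inequality for matrices.

\begin{theorem}\label{th:char}
For an admissible tensor $\A\in\mathbb S^{[m,n]}$, the following are equivalent.
\begin{description}
\item[(i)] $\A$ is dominated.
\item[(ii)] For all $d>0$ and $x_0\in\mathbb B_+$, the power-like method for $\A_d$ satisfies $\lambda_k\to\nu(\A_d)$.
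\item[(iii)] If $d\in\C^n$ has no zero entries and $\lambda$ is an eigenvalue of $\A_{|d|}$ with a positive eigenvector, then $\rho(\A_d)\le\lambda$.
\end{description}
\end{theorem}

\begin{proof}
If (i) holds, then $\A_d$ is dominated for every $d>0$. Proposition \ref{prop:rate} applies to it and gives (ii).

If (ii) holds, start the method for $\A_{|d|}$ at the normalized positive eigenvector, which is a fixed point. Then $\lambda=\nu(\A_{|d|})=\nu(\A_d)$, and Lemma \ref{lem:nu} gives (iii).

Suppose that (iii) holds. Given $v>0$, take $x$ and $d$ from \eqref{scale}, and put $\nu=\nu(\A_d)$. Choose $w\in\C^n$ with $\|w\|_m=1$ and $\A_dw^m=\nu$. Write $w=\zeta\circ|w|$ with $|\zeta|=\one$. The function $\nu\|u\|_m^m-\re\A_{d\circ\zeta}u^m$ is nonnegative on $\C^n$ and zero at $u=|w|$. Differentiating in the real and imaginary directions gives
\[
\A_{d\circ\zeta}|w|^{m-1}=\nu|w|^{[m-1]} .
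\]
By (iii), $\nu\le\rho(\A_{d\circ\zeta})\le\phi(v)$. So for every $\xi$ with $|\xi|=\one$,
\[
|\phi(\xi\circ v)|=|\A_d(\xi\circ x)^m|\le\nu\le\phi(v).
\]
This is \eqref{dom} at vectors without zero entries, and continuity gives (i).
\end{proof}

The derivation of \eqref{iter} from the DC program needs only admissibility and the concavity of $f$. We now determine whether these two properties suffice to solve \eqref{opt}.

\begin{theorem}\label{th:hard}
Consider the admissible tensors in $\mathbb S^{[m,n]}$ for which $f$ is concave.
\begin{description}
\item[(i)] If $m=3$, then $P$ is concave, and the power-like method satisfies \eqref{rate}.
\item[(ii)] For each fixed $m\ge4$, there is a constant $c$ such that approximating $\lambda^*$ with relative error $n^{-c}$ is NP-hard on the rational tensors of this class.
\end{description}
\end{theorem}

\begin{proof}
(i) Admissibility gives $\nabla\phi\ge0$ on the closed orthant. For $x=(\alpha,\beta)\ge0$, we thus have $\phi_{S,1}(x)=\sum_{i\in S}\alpha_i\partial_i\phi(0,\beta)\ge0$. Since $m=3$, also $\phi_{S,2}(x)=\phi_{[n]\setminus S,1}(x)\ge0$. Hence $C_S(x)\ge0$, and $P$ is concave by \eqref{hess}. Now apply Proposition \ref{prop:rate}.

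(ii) We reduce from the computation of the clique number $\kappa$ of a graph on $[n]$, which is NP-hard \cite{Karp}. Set
\[
M=n^2(2n)^m,\qquad L=6m^2n^3M,\qquad\eta=\frac1{4Ln^m},\qquad\delta=\frac{\eta^{m-2}}L .
\]
For $i\neq j$, let $q_{ij}=1$ if $\{i,j\}$ is an edge and $q_{ij}=-M$ otherwise. Define $\phi=\chi+\delta\psi$, where
\[
\chi(x)=\sum_ix_i^m+\eta^{m-1}\Big(\sum_ix_i\Big)^m,\qquad\psi(x)=\sum_{i\ne j}q_{ij}x_i^2x_j^{m-2}.
\]

\emph{Admissibility.} Let $x>0$. By homogeneity and relabeling, assume that $x_1=\max_ix_i=1$. Considering the cases $x_i\ge\eta$ and $x_i<\eta$, we see that
\begin{equation}\label{eta}
x_i^m+\eta^{m-1}x_i\ge\eta^{m-2}x_i^2 .
\end{equation}
Hence $x_i\partial_i\chi\ge m\eta^{m-2}x_i^2$. Since $m-2\ge2$, we also have $|x_i\partial_i\psi|\le mn^2Mx_i^2$. Therefore $\partial_i\phi>0$.

\emph{Concavity of $f$.} Let primes denote derivatives at $t=0$ along $x\circ e^{[th]}$. We must show that $\phi\phi''\ge(\phi')^2$. Adding a multiple of $\one$ to $h$ adds a linear function of $t$ to $\log\phi$, so we may assume that $h_1=0$. Put $W=\chi''$ and $H=\sum_ix_i^2h_i^2$. The monomials $x_i^m$ and $x_1^{m-1}x_i$ of $\chi$, together with \eqref{eta}, show that $W\ge\eta^{m-2}H$.

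The form $\chi-x_1^m$ has nonnegative coefficients and the same derivatives as $\chi$. So the Cauchy--Schwarz inequality gives $(\chi')^2\le(\chi-1)W$. As $\chi\le2n$, we obtain
\[
\chi\chi''-(\chi')^2\ge W,\qquad|\chi'|\le\sqrt{2nW}.
\]
Moreover, $x_i^2x_j^{m-2}\le x_i^2x_j^2$ and $x_ix_j|2h_i+(m-2)h_j|\le m\sqrt H$. With $\gamma=m^2n^2M/L=1/(6n)$, it follows that
\[
\delta|\psi|\le\gamma,\qquad\delta|\psi'|\le\gamma\sqrt W,\qquad\delta|\psi''|\le\gamma W .
\]
Combining these bounds, we get
\[
\phi\phi''-(\phi')^2\ge\big(1-\gamma-2n\gamma-2\sqrt{2n}\,\gamma-2\gamma^2\big)W\ge(1-6n\gamma)W=0 .
\]

\emph{The optimal value.} Let $x\ge0$ with $\|x\|_m=1$, and put $S=\{i\mid x_i\ge1/(2n)\}$. If $S$ is not a clique, then $\psi(x)\le n^2-M(2n)^{-m}=0$. If $S$ is a clique, then the terms with $i,j\in S$ sum to at most $\kappa-1$, because $x_i^2x_j^{m-2}\le\frac2mx_i^m+\frac{m-2}mx_j^m$. The remaining terms sum to at most $n^2(2n)^{-2}=1/4$. On the other hand, the unit vector that is uniform on a maximum clique has $\psi=\kappa-1$. Since $1\le\chi(x)\le1+\eta^{m-1}n^m=1+\delta/4$, we conclude that
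\[
\kappa-1\le\frac{\lambda^*-1}{\delta}\le\kappa-\frac12 .
\]
As $\lambda^*\le2$, an approximation with relative error $\delta/10$ determines $\kappa$. Finally, $1/\delta$ is polynomial in $n$ for fixed $m$.
\end{proof}

For the graph with two vertices and no edge, this construction also shows directly that the method can fail. By symmetry the uniform vector is a fixed point, and there $\phi\le1+\delta(1/4-M)<1\le\lambda^*$.

\section{Examples}\label{sec:ex}

The first two examples show how far root tensors can be from nonnegative ones. Substituting nonzero linear forms with nonnegative coefficients for the variables gives root tensors in higher dimensions.

\medskip
\noindent{\bf Example 1.} Let $\phi=(x_1+x_2+x_3)^3-9x_1x_2x_3$. The entries of $\A$ with three distinct indices equal $-1/2$, and all others equal $1$. In $\phi^2$, the monomials $x_1^4x_2x_3$, $x_1^3x_2^2x_3$ and $x_1^2x_2^2x_3^2$ have coefficients $12$, $6$ and $63$. Monomials that miss a variable keep their multinomial coefficients. So all coefficients of $\phi^2$ are positive, and Theorems \ref{th:PF}, \ref{th:conv} and \ref{th:Q} apply to $\A_d$ for every $d>0$. For instance, $\rho(\A)=6$, while the tensor of absolute values has spectral radius $8$.

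Here $\partial_1\partial_2\phi=6x_1+6x_2-3x_3$ is negative at $v=(1,1,5)^T$. Thus $x\mapsto\A x^2$ does not preserve order, even after a diagonal shift. With the scaling \eqref{scale} for this $v$, the negative entry of the Hessian occurs at the positive eigenvector itself.

\medskip
\noindent{\bf Example 2.} Let $m=7s$ for a positive integer $s$, and let $\phi=\sum_{l=0}^mb_lx_1^lx_2^{m-l}$, where $b_l=-1$ for $3s<l<4s$ and $b_l=1$ otherwise. For $j\le m$, let $w_j$ be the number of negative terms among $b_0,\dots,b_j$. The coefficient $\sum_{l=0}^jb_lb_{j-l}$ of $\phi^2$ contains at most $2w_j$ negative products, so it is at least $j+1-4w_j$. If $w_j>0$, then $j\ge3s+w_j>4w_j$. Hence the coefficient is positive, and by symmetry so are those with $j>m$. Since $\phi(\one)>0$, the same three theorems apply.

An entry of $\A$ is negative exactly when the number of its indices equal to $1$ differs from $m/2$ by less than $m/14$. By Hoeffding's inequality, the proportion of negative entries is at least $1-2e^{-m/98}$, which tends to one.

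\medskip
\noindent{\bf Example 3.} The limit in Theorem \ref{th:hard}(i) need not be the spectral radius. Let
\[
\phi=(x_1+x_2)(x_2+x_3)(x_3+x_1)-4x_1x_2x_3 .
\]
Since $\partial_1\phi=2x_1(x_2+x_3)+(x_2-x_3)^2$, and similarly for the other variables, $\A$ is admissible. For $x=e^{[y]}$, put $s_{ij}=(y_i-y_j)/2$ and $g=\prod_{i<j}\cosh s_{ij}$. Then
\[
\frac{\phi(x)}{4x_1x_2x_3}=2g-1=1+\sum_{i<j}\sinh^2s_{ij}.
\]
Along any line in $y$, the function $u=\log g$ has $u'=\sum s_{ij}'\tanh s_{ij}$ and $u''=\sum(s_{ij}')^2/\cosh^2s_{ij}$. The Cauchy--Schwarz inequality gives $(u')^2\le(2g-1)u''$, and so
\[
-f''=\frac{2g\,[(2g-1)u''-(u')^2]}{(2g-1)^2}\ge0 .
\]
Thus Theorem \ref{th:hard}(i) applies. The vector $\one$ is an eigenvector with eigenvalue $4/3$, so $\lambda^*=4/3$ by \eqref{tangent}. However, $(1,\omega,\omega^2)^T$ with $\omega=e^{2\pi\mathrm i/3}$ is an eigenvector with eigenvalue $-5/3$.

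\section{Conclusions}\label{sec:conc}

For symmetric tensors, the Perron--Frobenius theorem and the convergence of the power-like method do not require nonnegative entries. The inequality $|\phi(x)|\le\phi(|x|)$ can take their place, and it holds whenever $\phi(\one)>0$ and some power of $\phi$ has nonnegative coefficients. The method needs no modification, and its global error bound does not depend on that power. The inequality yields two concavity properties: that of $f$ makes the method monotone, and that of $P$ makes its limit globally optimal. For admissible tensors of order three the second property is automatic, while from order four on the problem is NP-hard without it. We have not studied the complexity of recognizing dominated tensors, although for fixed $m$ and $N$ the coefficients of $\phi^N$ can be checked in polynomial time.

\begin{thebibliography}{99}

\bibitem{AASV} Y. Alimohammadi, N. Anari, K. Shiragur and T.-D. Vuong, \emph{Fractionally log-concave and sector-stable polynomials: counting planar matchings and more}, arXiv:2102.02708, 2021.

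\bibitem{An} N. Anari, \emph{G{\aa}rding's theorem for posynomials}, arXiv:2607.09168, 2026.

\bibitem{BLWX} X. Bai, D.-H. Li, L. Wu and J. Xu, \emph{Finding the spectral radius of a nonnegative irreducible symmetric tensor via DC programming}, arXiv:2307.13287, 2023.

\bibitem{CPZ} K. C. Chang, K. Pearson and T. Zhang, \emph{Perron--Frobenius theorem for nonnegative tensors}, Commun. Math. Sci., 6 (2008), pp. 507--520.

\bibitem{CL} C.-N. Chu and Y.-H. Li, \emph{Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework}, arXiv:2610.16335, 2026.

\bibitem{Cov} T. M. Cover, \emph{An algorithm for maximizing expected log investment return}, IEEE Trans. Inform. Theory, 30 (1984), pp. 369--373.

\bibitem{DA} V. De Angelis, \emph{Positivity conditions for polynomials}, Ergodic Theory Dynam. Systems, 14 (1994), pp. 23--51.

\bibitem{FGH} S. Friedland, S. Gaubert and L. Han, \emph{Perron--Frobenius theorem for nonnegative multilinear forms and extensions}, Linear Algebra Appl., 438 (2013), pp. 738--749.

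\bibitem{GTH} A. Gautier, F. Tudisco and M. Hein, \emph{A unifying Perron--Frobenius theorem for nonnegative tensors via multihomogeneous maps}, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 1206--1231.

\bibitem{Karp} R. M. Karp, \emph{Reducibility among combinatorial problems}, in Complexity of Computer Computations, Plenum, New York, 1972, pp. 85--103.

\bibitem{Lim} L.-H. Lim, \emph{Singular values and eigenvalues of tensors: a variational approach}, in Proc. IEEE CAMSAP, 2005, pp. 129--132.

\bibitem{Nou} D. Noutsos, \emph{On Perron--Frobenius property of matrices having some negative entries}, Linear Algebra Appl., 412 (2006), pp. 132--153.

\bibitem{QZL} F. Qi, X.-J. Zhang and W.-H. Li, \emph{L\'evy--Khintchine representation of the geometric mean of many positive numbers and applications}, Math. Inequal. Appl., 17 (2014), pp. 719--729.

\bibitem{Qi} L. Qi, \emph{Eigenvalues of a real supersymmetric tensor}, J. Symbolic Comput., 40 (2005), pp. 1302--1324.

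\bibitem{TT} C. Tan and W.-K. To, \emph{Characterization of polynomials whose large powers have all positive coefficients}, Proc. Amer. Math. Soc., 146 (2018), pp. 589--600.

\bibitem{YY} Y. Yang and Q. Yang, \emph{Further results for Perron--Frobenius theorem for nonnegative tensors}, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2517--2530.

\bibitem{ZQLX} L. Zhang, L. Qi, Z. Luo and Y. Xu, \emph{The dominant eigenvalue of an essentially nonnegative tensor}, Numer. Linear Algebra Appl., 20 (2013), pp. 929--941.

\end{thebibliography}
\end{document}
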